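\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\cE}{\mathcal E}
\newcommand{\ps}[1]{\langle #1 \rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{Free Subordination \\ for Random Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The law of large numbers for random monotone operators describes the resolvent of an average of many independent terms. For random matrices, free probability describes the resolvent of a sum of only two terms, provided that the dimension $d$ is large and that one term is randomly rotated.

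We show that this phenomenon does not require linearity. Inside a resolvent, a randomly rotated Lipschitz monotone operator can be replaced by a multiple of the identity plus a white Gaussian noise, whatever the other maximal monotone operator is. The relative mean square error is $O(1/d)$, which is optimal. Neither operator has to be separable or a subdifferential. As an application, strongly convex empirical risk minimizers with a smooth loss and an orthogonally invariant design lie within a dimension-free Wasserstein distance of the proximal image of a Gaussian vector.
\end{abstract}

\section{Introduction}

Random monotone operators model the data-dependent terms of stochastic convex programs and saddle point problems~\cite{BH}. Salim~\cite{Salim} proved that the resolvents of their empirical means converge almost surely to the resolvent of the mean operator, and Pischke~\cite{Pischke} extended this to spaces of nonpositive curvature. The note~\cite{Salim} ends by suggesting that random monotone operators may have universal laws, and cites the Marchenko--Pastur law~\cite{MP} as a model.

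These results need the number of terms to grow while the space stays fixed. We ask about the opposite situation: \emph{what is the resolvent of the sum of two monotone operators in random relative position?} For symmetric matrices $\sA,\sB$ and a uniform orthogonal matrix $U$, the answer is the subordination property of free convolution~\cite{Voi,Biane,PV,Kargin}. On average, the resolvent of $\sA+U^\top\sB U$ is close to that of $\sA+\omega I$, for a scalar $\omega$.

We prove a subordination theorem for nonlinear operators. If $\sA$ is maximal monotone over $\bR^d$ and $\sB$ is monotone and Lipschitz, then $U$ can be coupled with $Z\sim\mathcal N(0,I/d)$ so that
\begin{equation}
\label{eq:intro}
\bE\,\|J_{\sA+U^\top\sB U}(y)-J_{\sA+\omega I}(y+\tau Z)\|^2\le \frac{C}{d}\,\bigl(\|J_\sA(y)\|+\|\sB(0)\|\bigr)^2 .
\end{equation}
Here $J$ denotes the resolvent and $C$ depends only on the Lipschitz constant of $\sB$. The numbers $\omega,\tau$ are obtained from four scalar equations, each of which involves only one of the two operators.

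The closest earlier results concern high dimensional regression. For Gaussian designs, convex estimators have been characterized in~\cite{BM,EK,TAH}, among others. Gaussian comparison gives finite sample versions; for the Lasso, the relative accuracy in~\cite{CMW} is about $d^{-1/4}$. For orthogonally invariant designs, the scalar equations come from statistical physics~\cite{OW,Kab} and are the fixed point equations of orthogonal or vector approximate message passing (AMP)~\cite{MaPing,RSF}. The iterates of these algorithms have been analyzed asymptotically for nonseparable denoisers~\cite{FPRSS}, and in finite samples for separable ones~\cite{CR}. The minimizers themselves are characterized in~\cite{GAK,LS}, asymptotically and for separable convex functions. We do not know of an earlier result for two arbitrary nonlinear monotone operators, nor of a bound of optimal order for general convex penalties. On the other hand, some of these works treat nonlinear label models or problems without strong convexity, which we do not.

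Our proof reveals $U$ one direction at a time, as in~\cite{Bol,RSF,Lu}; see~\cite{Reeves} for related couplings with Gaussian matrices. It uses martingale increments, as incremental AMP does~\cite{Mon}. The difference is that we do not follow an algorithm. We build $U$ around the predicted solution, with random increment lengths that keep the prediction exactly Gaussian. Monotonicity makes the increments decay geometrically, so the errors are summable.

Section~\ref{sec:bg} sets the notation and introduces the scalar equations. The theorem is stated in Section~\ref{sec:res} and proved in Section~\ref{sec:proof}. Section~\ref{sec:erm} applies it to empirical means and to empirical risk minimization, and Section~\ref{sec:ccl} concludes.

\section{Background}
\label{sec:bg}

\subsection{Monotone operators and random rotations}

The applications need several independent rotations. We therefore work in
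\[
H=H_1\times\dots\times H_m,\qquad H_i=\bR^{d_i},\qquad d:=\min_i d_i\ge2 .
\]
The case $m=1$ gives~\eqref{eq:intro}. The blocks of $x\in H$ are denoted $x^i$, and $[x]:=(\|x^i\|)_i\in\bR^m$. A vector $t\in\bR^m$ has Euclidean norm $|t|$ and acts on $H$ by $(tx)^i=t_ix^i$. Products and inequalities in $\bR^m$ are coordinatewise. For a random vector $X$ we write $\|X\|_2:=(\bE\|X\|^2)^{1/2}$. The letter $c$ stands for absolute constants.

We use the following facts from~\cite{BC}. A monotone operator $\sA$ is maximal if and only if its resolvent $J_\sA=(I+\sA)^{-1}$ is defined everywhere, and $J_\sA$ is then $1$-Lipschitz. A continuous monotone map $\sB:H\to H$ is maximal, and so is $\sA+\sB$ if $\sA$ is maximal.

Throughout, $U=\mathrm{diag}(U_1,\dots,U_m)$, where the $U_i$ are independent and Haar distributed on the orthogonal groups $O(d_i)$. It commutes with the action of $\bR^m$. We consider the random monotone operator
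\[
\sB^U(x):=U^\top\sB(Ux).
\]

\subsection{Gaussian vectors}

We denote by $Z$ a random vector with independent blocks $Z^i\sim\mathcal N(0,I/d_i)$, so that $\|Z^i\|_2=1$. The Gaussian Poincar\'e inequality gives $\Var\phi(Z)\le d^{-1}\bE\|\nabla\phi(Z)\|^2$. If $\phi$ is nonnegative and $K$-Lipschitz, it follows that
\begin{equation}
\label{eq:poincare}
\bE\bigl(\phi(Z)-\|\phi(Z)\|_2\bigr)^2\le2\Var\phi(Z)\le 2K^2/d .
\end{equation}
For a $K$-Lipschitz map $\phi:H\to H_i$, let $\dv_i\phi$ be the trace of its Jacobian with respect to the $i$th block, \emph{divided by $d_i$}. We set it to zero where this Jacobian does not exist. Stein's identity and its second order version~\cite{BZ} give
\begin{equation}
\label{eq:stein}
\begin{gathered}
\bE\ps{\phi(Z),Z^i}=\bE\dv_i\phi(Z),\\
\bE\bigl(\ps{\phi(Z),Z^i}-\dv_i\phi(Z)\bigr)^2\le\bigl(\|\phi(Z)\|_2^2+K^2\bigr)/d .
\end{gathered}
\end{equation}

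\subsection{The subordination equations}

Fix a maximal monotone operator $\sA$ over $H$, a monotone $L$-Lipschitz map $\sB:H\to H$ and a point $y\in H$. Set
\[
\Theta:=\|J_\sA(y)\|+\|\sB(0)\|,\qquad \Lambda:=(1+L)^4 .
\]
For $\omega\in[0,\Lambda]^m$ and $\gamma\in[0,1]^m$, let $s:=1+\gamma\omega$ and define
\begin{align*}
P(w)&:=J_{\sA+\omega}(y+w), & F(w)&:=sP(w)-\gamma w,\\
Q(w)&:=(I+\gamma\sB)^{-1}(w), & G(w)&:=\omega Q(w)-\sB(Q(w)).
\end{align*}
Lemma~\ref{lem:lip} shows that $Q$ is well defined.

\begin{definition}
A \textbf{solution of the subordination equations} is a quadruple $(\omega,\gamma,\tau,\sigma)\in[0,\Lambda]^m\times[0,1]^m\times\bR_+^m\times\bR_+^m$ such that, for every $i$,
\begin{align}
\bE\ps{F^i(\tau Z),Z^i}&=0, & \bE\ps{G^i(\sigma Z),Z^i}&=0,\label{eq:S1}\\
\|F^i(\tau Z)\|_2&=\sigma_i, & \|G^i(\sigma Z)\|_2&=\tau_i.\label{eq:S2}
\end{align}
\end{definition}

The left column involves only $\sA$ and the right column only $\sB$. If $m=1$, if $\sA,\sB$ are symmetric matrices and if $\sigma,\tau>0$, then~\eqref{eq:S1} reads
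\[
\frac1d\tr\bigl(\sA+(1+\omega)I\bigr)^{-1}=\frac1d\tr\bigl(\sB+\gamma^{-1}I\bigr)^{-1}=\frac1{\omega+\gamma^{-1}} .
\]
These are the equations of free additive convolution~\cite{PV} at the spectral parameter $-1$.

\section{Main result}
\label{sec:res}

\begin{theorem}[Subordination for monotone operators]
\label{th}
Let $\sA$ be maximal monotone, let $\sB$ be monotone and $L$-Lipschitz, and let $y\in H$. The subordination equations have a solution, and the laws of $P(\tau Z)$ and $Q(\sigma Z)$ are the same for all solutions.

For every solution, $U$ can be coupled with a pair $(Z,Z')$, where $Z'$ is an independent copy of $Z$, in such a way that $x:=J_{\sA+\sB^U}(y)$ satisfies
\begin{multline}
\label{eq:main}
\bE\|x-J_{\sA+\omega}(y+\tau Z)\|^2+\bE\|Ux-(I+\gamma\sB)^{-1}(\sigma Z')\|^2\\
+\bE\|\sB^U(x)-(\omega x-\tau Z)\|^2\ \le\ c\,(m+L)^c\,\frac{\Theta^2}{d}.
\end{multline}
\end{theorem}

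The third term says that, at the solution, $\sB^U$ acts like the affine map $x\mapsto\omega x-\tau Z$. In the usual scaling, where coordinates are of order one and $\Theta^2$ is of order $d$, the squared error \emph{summed over all coordinates} stays bounded.

The rate cannot be improved. Take $m=1$, $\sA=0$, $y=0$ and $\sB\equiv b$. Then $\|x\|=\|b\|=\Theta$, while $J_{\sA+\omega}(\tau Z)=tZ$ for some $t\ge0$. For any $t$ and any coupling,
\[
\bE\|x-tZ\|^2\ge\bE(\Theta-t\|Z\|)^2\ge\Theta^2\Var\|Z\|\sim\frac{\Theta^2}{2d}.
\]

The Lipschitz assumption cannot simply be deleted. Take $m=1$ and $\|y\|=1$. Let $\sA$ be the normal cone to the line $\bR y$, and let $\sB$ be the normal cone to a half-space whose boundary contains $0$. Then $\sA+\sB^U$ is almost surely maximal, and $x$ equals $y$ or $0$ with probability $1/2$ each. But $J_{\sA+\omega}(y+\tau Z)$ is a Gaussian variable on the line, so the error is bounded below uniformly in $d,\omega,\tau$.

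At the price of a slower rate, it is enough to control the value of $\sB^U$ at the solution. This covers, for instance, subdifferentials of Lipschitz convex functions.

\begin{proposition}
\label{prop:nonsmooth}
Let $m=1$, let $\sA,\sB$ be maximal monotone, and let $b\in\sB(0)$. Assume that there are measurable functions $x,u$ of $U$ such that $u\in\sB^U(x)$ and $y\in x+\sA(x)+u$ almost surely. Then there exist $\omega,\tau\ge0$ and a coupling of $U$ with $Z$ such that
\[
\bE\|x-J_{\sA+\omega}(y+\tau Z)\|^2\le c\,d^{-1/c}\bigl(\|J_\sA(y)\|+\|b\|+\|u\|_2\bigr)^2 .
\]
\end{proposition}
\begin{proof}
The Yosida approximation $\sB_\lambda$ is monotone and $1/\lambda$-Lipschitz, and $\|\sB_\lambda(0)\|\le\|b\|$. Let $x_\lambda=J_{\sA+\sB_\lambda^U}(y)$ and $u_\lambda=\sB^U_\lambda(x_\lambda)$, so that $u_\lambda\in\sB^U(x_\lambda-\lambda u_\lambda)$. The monotonicity of $\sA$, and then that of $\sB$, give
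\[
\|x-x_\lambda\|^2\le-\ps{u-u_\lambda,x-x_\lambda}\le\lambda\ps{u-u_\lambda,u_\lambda}\le\lambda\|u\|^2/4 .
\]
Apply Theorem~\ref{th} to $\sB_\lambda$ with $\lambda=d^{-1/(c+1)}$, where $c$ is the constant in~\eqref{eq:main}.
\end{proof}

\section{Proof of the main result}
\label{sec:proof}

We first solve the scalar equations. We then construct a Haar distributed $U$ such that $UF(\tau Z)\approx\sigma Z'$ and $U\tau Z\approx G(\sigma Z')$. These two relations make $P(\tau Z)$ an approximate solution of the resolvent equation.

We shall use the following identities, which restate the definitions. If $x=P(w)$ and $u=\omega x-w$, then
\begin{equation}
\label{eq:idA}
y\in x+\sA(x)+u,\qquad sx=F(w)+\gamma w,\qquad su=\omega F(w)-w .
\end{equation}
If $x=Q(w)$ and $u=\sB(x)$, then
\begin{equation}
\label{eq:idB}
w=x+\gamma u,\qquad sx=w+\gamma G(w),\qquad su=\omega w-G(w).
\end{equation}
The symbol $\Delta$ denotes the difference between the values of a quantity at two inputs.

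\subsection{Solving the subordination equations}

In this subsection, $C$ denotes constants bounded by $c(1+L)^c$.

\begin{lemma}
\label{lem:lip}
The map $Q$ is well defined and $(2+L)$-Lipschitz. The maps $F,G$ are $C$-Lipschitz, and $\|F(0)\|+\|G(0)\|\le C\Theta$. The left hand sides of~\eqref{eq:S1} and~\eqref{eq:S2} are continuous in $(\omega,\gamma,\tau,\sigma)$.
\end{lemma}
\begin{proof}
The map $z\mapsto\gamma^{1/2}\sB(w+\gamma^{1/2}z)$ is continuous and monotone, so $z+\gamma^{1/2}\sB(w+\gamma^{1/2}z)=0$ for some $z$. Then $x=w+\gamma^{1/2}z$ solves $x+\gamma\sB(x)=w$. For two solutions with two inputs, and with $u=\sB(x)$, monotonicity gives
\[
\|\gamma\Delta u\|^2\le\ps{\Delta u,\gamma\Delta u}\le\ps{\Delta u,\Delta w}\le L\|\Delta x\|\|\Delta w\|.
\]
Hence $\|\Delta x\|\le\|\Delta w\|+\frac12\|\Delta x\|+\frac L2\|\Delta w\|$. This proves uniqueness and the Lipschitz bound for $Q$, and those for $F$ and $G$ follow.

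The bound at the origin follows from $P(\omega J_\sA(y))=J_\sA(y)$ and $Q(\gamma\sB(0))=0$. Continuity follows from the Lipschitz bounds and the identities
\[
P_\omega(w)=P_{\tilde\omega}\bigl(w+(\tilde\omega-\omega)P_\omega(w)\bigr),\qquad
Q_\gamma(w)=Q_{\tilde\gamma}\bigl(w+(\tilde\gamma-\gamma)\sB(Q_\gamma(w))\bigr).\qedhere
\]
\end{proof}

For a random vector $X$ in $H$ or in $\bR^m$, with components $X^i$, define two seminorms by
\[
N_1(X)^2:=\sum_i\frac{\gamma_i}{s_i^2}\|X^i\|_2^2,\qquad N_2(X)^2:=\sum_i\frac{1+\omega_i}{s_i^2}\|X^i\|_2^2 .
\]
We have $N_1(X)\le\|X\|_2$ and $C^{-1}\|X\|_2\le N_2(X)\le C\|X\|_2$. Let $\kappa:=\sqrt{\Lambda/(1+\Lambda)}$, so that $\kappa^2\ge1/2$ and $(1-\kappa)^{-1}\le C$.

\begin{lemma}
\label{lem:energy}
For two square integrable random inputs with difference $\Delta w$,
\begin{align*}
N_2(\Delta F)^2&\le N_1(\Delta w)^2+\textstyle\sum_i|\bE\ps{\Delta F^i,\Delta w^i}|,\\
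N_1(\Delta G)^2&\le\kappa^2N_2(\Delta w)^2+\textstyle\sum_i|\bE\ps{\Delta G^i,\Delta w^i}|.
\end{align*}
\end{lemma}
\begin{proof}
Monotonicity gives $\ps{\Delta x+\Delta u,\Delta x}\le0$ in~\eqref{eq:idA} and $\ps{\Delta u,\Delta x}\ge0$ in~\eqref{eq:idB}. That is,
\begin{align*}
\textstyle\sum_is_i^{-2}\ps{(1+\omega_i)\Delta F^i-(1-\gamma_i)\Delta w^i,\ \Delta F^i+\gamma_i\Delta w^i}&\le0,\\
\textstyle\sum_is_i^{-2}\ps{\omega_i\Delta w^i-\Delta G^i,\ \Delta w^i+\gamma_i\Delta G^i}&\ge0 .
\end{align*}
Expand and take expectations. The cross terms have coefficients $(s_i+2\gamma_i-2)/s_i^2$ and $(s_i-2)/s_i^2$, which lie in $[-1,1]$. Finally, $\omega_i\le\kappa^2(1+\omega_i)$.
\end{proof}

\begin{lemma}
\label{lem:exist}
The subordination equations have a solution, and every solution satisfies $|\sigma|+|\tau|\le C\Theta$.
\end{lemma}
\begin{proof}
We prove the bound assuming only~\eqref{eq:S1} and
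\begin{equation}
\label{eq:sub}
\sigma_i\le\|F^i(\tau Z)\|_2,\qquad\tau_i\le\|G^i(\sigma Z)\|_2 .
\end{equation}
Apply Lemma~\ref{lem:energy} to the inputs $\tau Z,0$ for $F$ and to $\sigma Z,0$ for $G$. The cross terms vanish, so $N_2(\sigma)\le N_1(\tau)+C\Theta$ and $N_1(\tau)\le\kappa N_2(\sigma)+C\Theta$. Thus $|\sigma|\le C\Theta$, and $|\tau|\le\|G(0)\|+C|\sigma|\le C\Theta$.

For existence we use the Poincar\'e--Miranda theorem: a continuous map on a box has a zero if, for each $j$, its $j$th component is nonnegative on one of the two faces normal to the $j$th axis and nonpositive on the other. Restrict $\sigma,\tau$ to $[0,K]^m$. To the variables $\gamma_i,\omega_i,\sigma_i,\tau_i$ we associate, respectively,
\begin{gather*}
\bE\ps{F^i(\tau Z),Z^i},\qquad \bE\ps{G^i(\sigma Z),Z^i},\\
\min(\|F^i(\tau Z)\|_2,K)-\sigma_i,\qquad\min(\|G^i(\sigma Z)\|_2,K)-\tau_i .
\end{gather*}
The sign condition is clear for the last two functions. The first one vanishes if $\tau_i=0$. Otherwise it equals $\bE\ps{\Delta F,\Delta w}/(2\tau_i)$, where the two inputs are $\tau Z$ and the same vector with its $i$th block resampled. The second function has a similar expression. It is therefore enough to check signs pointwise when $\Delta w$ is supported in the $i$th block.

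For $x=P(w)$, monotonicity gives $\ps{\Delta x,\Delta w}\ge(1+\omega_i)\|\Delta x^i\|^2$, hence
\[
0\le(1+\omega_i)\ps{\Delta x,\Delta w}\le\|\Delta w\|^2 .
\]
So $\ps{\Delta F,\Delta w}$ is nonnegative if $\gamma_i=0$ and nonpositive if $\gamma_i=1$.

For $x=Q(w)$ and $u=\sB(x)$, we have $\Delta x^j=-\gamma_j\Delta u^j$ when $j\ne i$. Therefore
\[
\sum_{j\ne i}\|\Delta x^j\|^2\le-\sum_{j\ne i}\ps{\Delta x^j,\Delta u^j}\le\ps{\Delta x^i,\Delta u^i}\le L\|\Delta x^i\|\|\Delta x\| .
\]
It follows that $\|\Delta x\|\le(1+L)\|\Delta x^i\|$ and $\ps{\Delta x,\Delta w}\ge\|\Delta x^i\|^2$. Since $\Delta w=\Delta x+\gamma\Delta u$,
\[
0\le\ps{\Delta u,\Delta w}\le(L+L^2)\|\Delta x\|^2\le\Lambda\ps{\Delta x,\Delta w}.
\]
So $\ps{\Delta G,\Delta w}$ is nonpositive if $\omega_i=0$ and nonnegative if $\omega_i=\Lambda$.

We obtain a zero, which satisfies~\eqref{eq:S1} and~\eqref{eq:sub}. If $K>C\Theta$, the truncation is inactive by the first part, and~\eqref{eq:S2} holds.
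\end{proof}

\subsection{The coupling}

Fix a solution and set $\rho:=|\sigma|+|\tau|$. Choose $\lambda_{ij}\ge0$ and $\ell\ge1$ such that
\begin{equation}
\label{eq:block}
\max\bigl(\|\Delta F^i\|^2,\|\Delta G^i\|^2\bigr)\le\sum_j\lambda_{ij}\|\Delta w^j\|^2,\qquad\max_j\sum_i\lambda_{ij}\le\ell^2 .
\end{equation}
By Lemma~\ref{lem:lip}, one can take $\ell\le c\sqrt m(1+L)^c$. From now on $C$ denotes constants bounded by $c(1+L+\ell)^c$. In particular, $m$ enters only through $\ell$.

For $a\in\bR^m_+$, let $\ell_i(a)^2:=\sum_j\lambda_{ij}a_j^2$. The maps $z\mapsto F^i(w+az)$ and $z\mapsto G^i(w+az)$ are $\ell_i(a)$-Lipschitz, and $\sum_i\ell_i(a)^2\le\ell^2|a|^2$.

\begin{proposition}
\label{prop:coupling}
One can couple $U$ with a pair of independent vectors $W\sim\tau Z$ and $W'\sim\sigma Z$ so that
\[
\|UF(W)-W'\|_2+\|UW-G(W')\|_2\le C\rho/\sqrt d .
\]
\end{proposition}

For any coupling, the left hand side is at most $2\rho$. We may therefore assume that $d$ exceeds a constant of type $C$. Let $T:=\lceil(1+\Lambda)\log d\rceil$. Then $\kappa^T\le d^{-1/2}$, and we may assume $2T\le d$.

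\paragraph{The Gaussian vectors.}
We reveal $W$ in steps. After step $k$, its conditional law will be that of $W_k+a_kZ$, with $W_k\in H$ and $a_k\in\bR_+^m$. Let $\bE_Z$ denote integration over an independent $Z$. Set $M_0:=0$ and
\begin{gather*}
M_k:=\bE_ZF(W_k+a_kZ),\qquad D_k:=M_k-M_{k-1}\qquad(k\ge1),\\
r_{k,i}:=\bigl(\bE_Z\|F^i(W_k+a_kZ)-M_k^i\|^2\bigr)^{1/2}\qquad(k\ge0).
\end{gather*}
Define $M'_k,D'_k,r'_k$ in the same way from $G$ and $(W'_k,a'_k)$. We start from
\[
W_0=0,\quad a_0=\tau,\qquad W'_0=W'_1=0,\quad a'_0=a'_1=\sigma,\quad\alpha'_1=0 .
\]
By~\eqref{eq:S2}, $r_0=\sigma$ and $r'_0=\tau$. For $k=1,\dots,T$ we perform the two steps below, in which $g_k$ and $g'_{k+1}$ are fresh copies of $Z$.
\begin{enumerate}
\item For each $i$, let $(\alpha_{k,i},a_{k,i})\in\bR_+^2$ have length $a_{k-1,i}$ and the direction of $(\|D_k^{\prime i}\|,r'_{k,i})$. Draw $g_k$ and set $W_k:=W_{k-1}+\alpha_kg_k$.
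\item For each $i$, let $(\alpha'_{k+1,i},a'_{k+1,i})\in\bR_+^2$ have length $a'_{k,i}$ and the direction of $(\|D^i_k\|,r_{k,i})$. Draw $g'_{k+1}$ and set $W'_{k+1}:=W'_k+\alpha'_{k+1}g'_{k+1}$.
\end{enumerate}
By convention, the direction of the zero vector is $(0,1)$. With two more fresh copies $g,g'$ of $Z$, set
\[
W:=W_T+a_Tg,\qquad W':=W'_{T+1}+a'_{T+1}g'.
\]

\paragraph{The rotation.}
Apply the Gram--Schmidt process, in each block separately, to two lists:
\begin{align*}
g_1,D_1,\dots,g_T,D_T\quad&\text{gives}\quad e_1,f_1,\dots,e_T,f_T,\\
D'_1,g'_2,\dots,D'_T,g'_{T+1}\quad&\text{gives}\quad f'_1,e'_2,\dots,f'_T,e'_{T+1}.
\end{align*}
When a vector lies in the span of the previous outputs, we select a unit vector orthogonal to them by a fixed measurable rule. Given all the variables above, draw $U$ uniformly among the block orthogonal matrices such that
\begin{equation}
\label{eq:match}
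Ue_k=f'_k,\qquad Uf_k=e'_{k+1},\qquad k=1,\dots,T.
\end{equation}

\begin{lemma}
\label{lem:laws}
At any stage of the construction, given the past, $W$ and $W'$ are independent with the laws of $W_k+a_kZ$ and $W'_l+a'_lZ$, where $k,l$ are the current indices. In particular, $W\sim\tau Z$ and $W'\sim\sigma Z$ are independent. The blocks of $U$ are independent and Haar distributed.
\end{lemma}
\begin{proof}
The vectors $\alpha_k,a_k$ are known before $g_k$ is drawn, and $\alpha_k^2+a_k^2=a_{k-1}^2$. Given the past, $\alpha_kg_k+a_kZ$ thus has the law of $a_{k-1}Z$. The same holds with primes, and the first claim follows by backward induction.

Order the $2T$ constraints~\eqref{eq:match} as in the lists. Let $\nu_j$ be the uniform law on the block orthogonal matrices satisfying the first $j$ constraints. Suppose that the $j$th one is $Uf_k=e'_{k+1}$, and condition on the past just before $g'_{k+1}$ is drawn. Then $f_k$ and $\nu_{j-1}$ are known. The blocks of $e'_{k+1}$ are independent, and each is uniform among the unit vectors orthogonal to the previous primed outputs. This is exactly the law of $Uf_k$ under $\nu_{j-1}$, and conditioning $\nu_{j-1}$ on the value of $Uf_k$ gives $\nu_j$. Hence the conditional mean of $\nu_j$ is $\nu_{j-1}$.

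For a constraint $Ue_k=f'_k$, the same argument applies to $U^\top f'_k$, just before $g_k$ is drawn. The law of $U$ is therefore $\bE\nu_{2T}=\nu_0$.
\end{proof}

Set $h_i:=\dv_iF^i(W)$. By~\eqref{eq:S1} and the Poincar\'e inequality, $\ps{F^i(\tau Z),Z^i}$ has second moment at most $2(\sigma_i^2+\ell_i(\tau)^2)/d$. Applying~\eqref{eq:stein} to $z\mapsto F^i(\tau z)$ and summing over $i$, we get
\begin{equation}
\label{eq:div}
\sum_i\tau_i^2\,\bE h_i^2\le C\rho^2/d .
\end{equation}
The same bound holds with $\sigma_i$ and $\dv_iG^i(W')$.

The discrepancy between the lengths of the matched increments is measured by
\begin{align*}
\cE_k^2&:=\textstyle\sum_{l=1}^k\bigl|\alpha'_{l+1}-[D_l]\bigr|^2+|a'_{k+1}-r_k|^2,\\
\cE_k'^{\,2}&:=\textstyle\sum_{l=1}^k\bigl|\alpha_l-[D'_l]\bigr|^2+|a_k-r'_k|^2 .
\end{align*}

\begin{lemma}
\label{lem:decay}
The $L^2$ norms of $\cE_T,\cE'_T,a_T,a'_{T+1},r_T,r'_T$ are at most $C\rho/\sqrt d$, and
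\begin{equation}
\label{eq:sum}
\sum_{k=1}^T\sqrt k\,\bigl(\|\alpha_k\|_2+\|\alpha'_{k+1}\|_2\bigr)\le C\rho .
\end{equation}
\end{lemma}
\begin{proof}
Let $S<\infty$ be the left hand side of~\eqref{eq:sum}, and let $\eta:=(\rho+S)/\sqrt d$.

\emph{The lengths match.} For $k\ge1$, define $\zeta_k\in\bR^m$ by
\begin{align*}
r_{k-1,i}+\zeta_{k,i}&=\bigl(\|D_k^i\|^2+r_{k,i}^2\bigr)^{1/2}\\
&=\bigl(\bE_Z\|F^i(W_{k-1}+\alpha_kg_k+a_kZ)-M^i_{k-1}\|^2\bigr)^{1/2}.
\end{align*}
Given the past, this is an $\ell_i(\alpha_k)$-Lipschitz function of $g_k$ with mean square $r_{k-1,i}^2$. By~\eqref{eq:poincare}, $\|\zeta_k\|_2\le C\|\alpha_k\|_2/\sqrt d$. The two planar vectors of step 2 have the same direction, so their distance is the difference of their lengths:
\[
(\alpha'_{k+1,i}-\|D_k^i\|)^2+(a'_{k+1,i}-r_{k,i})^2=(a'_{k,i}-r_{k-1,i}-\zeta_{k,i})^2 .
\]
Hence $\cE_k\le\cE_{k-1}+|\zeta_k|$, and $\cE_0=0$. The same argument applies to $\cE'_k$. Thus
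\begin{equation}
\label{eq:mismatch}
\|\cE_k\|_2+\|\cE'_k\|_2\le C\eta,\qquad k\le T.
\end{equation}

\emph{The remaining variances contract.} Let $1\le k\le T$. Apply Lemma~\ref{lem:energy} to two inputs $W_k+a_kZ_1$ and $W_k+a_kZ_2$, with $Z_1,Z_2$ fresh copies of $Z$. Then $\|\Delta w^i\|_2^2=2\bE a_{k,i}^2$ and $\|\Delta F^i\|_2^2=2\bE r_{k,i}^2$. By Stein's identity and Lemma~\ref{lem:laws},
\[
\bE\ps{\Delta F^i,\Delta w^i}=2\,\bE(a_{k,i}^2h_i).
\]
Since $a_k\le\tau$, the Cauchy--Schwarz inequality and~\eqref{eq:div} bound the sum of the cross terms by $C\eta\|a_k\|_2$. Arguing in the same way for $G$, we obtain
\begin{equation}
\label{eq:contract}
\begin{aligned}
N_2(r_k)^2&\le N_1(a_k)^2+C\eta\|a_k\|_2,\\
N_1(r'_k)^2&\le\kappa^2N_2(a'_k)^2+C\eta\|a'_k\|_2 .
\end{aligned}
\end{equation}
Moreover, \eqref{eq:block} gives $|r_k|\le\ell|a_k|$ and $|r'_k|\le\ell|a'_k|$.

Let $n_k:=N_2(a'_k)$. By the last two bounds and~\eqref{eq:mismatch}, the $L^2$ norms of $a'_k,r'_k,a_k,r_k,a'_{k+1}$ are all at most $C(n_k+\eta)$. Replacing $a'_{k+1}$ by $r_k$, or $a_k$ by $r'_k$, thus changes a squared seminorm by at most $C\eta(n_k+\eta)$. Chaining the inequalities~\eqref{eq:contract} gives
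\[
n_{k+1}^2\le\kappa^2n_k^2+C\eta(n_k+\eta),\qquad\text{hence}\qquad n_{k+1}\le\kappa n_k+C\eta .
\]
Since $n_1\le C\rho$, we get $n_k\le C(\kappa^k\rho+\eta)$.

As $\alpha_k\le a_{k-1}$ and $\alpha'_{k+1}\le a'_k$, it follows that
\[
S\le C\rho+CT^{3/2}(\rho+S)/\sqrt d .
\]
When $d$ exceeds a constant of type $C$, the factor $CT^{3/2}/\sqrt d$ is at most $1/2$. Then $S\le C\rho$ and $\eta\le C\rho/\sqrt d$. The other claims follow from~\eqref{eq:mismatch} and $\kappa^T\le d^{-1/2}$.
\end{proof}

\begin{lemma}
\label{lem:gs}
Each of the following vectors has $L^2$ norm at most $C\rho/\sqrt d$, the sums being over $1\le k\le T$:
\begin{gather*}
\textstyle W-\sum\alpha_ke_k,\qquad F(W)-\sum[D_k]f_k,\\
\textstyle W'-\sum\alpha'_{k+1}e'_{k+1},\qquad G(W')-\sum[D'_k]f'_k .
\end{gather*}
\end{lemma}
\begin{proof}
We treat the first two vectors. The primed list has the same pattern with its first Gaussian vector omitted, so the same proof applies to it with $\alpha'_1=0$ and $e'_1:=0$.

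We have $\|W-W_T\|_2=\|a_T\|_2$ and $\|F(W)-M_T\|_2=\|r_T\|_2$. By Lemma~\ref{lem:decay}, we may replace $W$ by $W_T=\sum\alpha_kg_k$ and $F(W)$ by $M_T=\sum D_k$.

Let $\bE_k$ be the conditional expectation just before $g_k$ is drawn. Let $\Pi_k$ be the blockwise orthogonal projection onto the outputs preceding $e_k$. It is known at that time, it has rank at most $2k$ in each block, and $\Pi_1=0$. Since $\|g_k^i-e_k^i\|\le\bigl|\|g_k^i\|-1\bigr|+2\|(\Pi_kg_k)^i\|$, we have
\begin{equation}
\label{eq:ge}
\bE_k\|g_k^i-e_k^i\|^4\le c\,(k/d)^2 .
\end{equation}
Thus $\|\alpha_k(g_k-e_k)\|_2\le c\sqrt{k/d}\,\|\alpha_k\|_2$, and the first bound follows from~\eqref{eq:sum}.

For the second bound, write $D_k=\Pi_kD_k+\theta_ke_k+t_kf_k$ with $\theta_k\in\bR^m$ and $t_k\in\bR^m_+$. Then $\bigl|t_{k,i}-\|D_k^i\|\bigr|\le\|(\Pi_kD_k)^i\|+|\theta_{k,i}|$. By orthonormality in each block,
\begin{equation}
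\label{eq:split}
\Bigl\|M_T-\sum_k[D_k]f_k\Bigr\|\le2\sum_k\|\Pi_kD_k\|+2\Bigl(\sum_k|\theta_k|^2\Bigr)^{1/2}.
\end{equation}
The vector $D_k^i$ is an $\ell_i(\alpha_k)$-Lipschitz function of $g_k$, and $\bE_kD_k=0$ for $k\ge2$. Applying the Poincar\'e inequality to its coordinates in an orthonormal basis of the range of $\Pi_k$ gives $\|\Pi_kD_k\|_2\le C\sqrt{k/d}\,\|\alpha_k\|_2$. By~\eqref{eq:sum}, this bounds the first term of~\eqref{eq:split}.

Let $\mu_{k,i}:=\ell_i(\alpha_k)+\sigma_i\mathbf 1_{k=1}$. Comparing $g_k$ with an independent copy and using~\eqref{eq:block}, together with $\|\bE D_1^i\|\le\sigma_i$, we get $\bE_k\|D_k^i\|^4\le c\mu_{k,i}^4$. Now
\[
\theta_{k,i}=\ps{D_k^i,e_k^i-g_k^i}+\ps{D_k^i,g_k^i}.
\]
We bound the first term by the Cauchy--Schwarz inequality and~\eqref{eq:ge}, and the second by~\eqref{eq:stein}. As a function of $g_k$, the normalized divergence of $D_k^i$ is $\alpha_{k,i}\bE_Z\dv_iF^i(W_k+a_kZ)$. By Lemma~\ref{lem:laws}, this is the conditional expectation of $\alpha_{k,i}h_i$ just after $g_k$ is drawn. Jensen's inequality therefore gives
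\[
\bE\theta_{k,i}^2\le c\,\frac kd\,\bE\mu_{k,i}^2+c\,\bE(\alpha_{k,i}^2h_i^2).
\]
Sum over $k$ and $i$, using~\eqref{eq:sum}, the inequality $\sum_k\alpha_{k,i}^2\le\tau_i^2$ and~\eqref{eq:div}. We get $\sum_k\bE|\theta_k|^2\le C\rho^2/d$, which bounds the second term of~\eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
The marginal laws are given by Lemma~\ref{lem:laws}. Write $\approx$ for equality up to $C\rho/\sqrt d$ in $L^2$. By~\eqref{eq:match}, Lemma~\ref{lem:gs} and the bounds on $\cE_T$ and $\cE'_T$,
\begin{gather*}
\textstyle UF(W)\approx\sum[D_k]e'_{k+1}\approx\sum\alpha'_{k+1}e'_{k+1}\approx W',\\
\textstyle UW\approx\sum\alpha_kf'_k\approx\sum[D'_k]f'_k\approx G(W').\qedhere
\end{gather*}
\end{proof}

\subsection{End of the proof of Theorem~\ref{th}}

A solution exists by Lemma~\ref{lem:exist}, and every solution has $\rho\le C\Theta$. Take the coupling of Proposition~\ref{prop:coupling}. Write $W=\tau Z$ and $W'=\sigma Z'$, completing $Z$ and $Z'$ with independent Gaussian blocks where $\tau_i$ or $\sigma_i$ vanishes. Let
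\begin{gather*}
x_1=P(W),\quad u_1=\omega x_1-W,\qquad x_2=Q(W'),\quad u_2=\sB(x_2),\\
\delta_1=UF(W)-W',\qquad\delta_2=UW-G(W').
\end{gather*}
By~\eqref{eq:idA} and~\eqref{eq:idB},
\[
s(Ux_1-x_2)=\delta_1+\gamma\delta_2,\qquad s(Uu_1-u_2)=\omega\delta_1-\delta_2 .
\]
Both vectors have $L^2$ norm at most $C\Theta/\sqrt d$. So does $\delta:=\sB^U(x_1)-u_1$, because $\|\delta\|\le L\|Ux_1-x_2\|+\|Uu_1-u_2\|$.

The inclusion in~\eqref{eq:idA} says that $x_1=J_{\sA+\sB^U}(y+\delta)$. Hence $\|x-x_1\|\le\|\delta\|$, which bounds the first term of~\eqref{eq:main}. The second term follows from the bound on $Ux_1-x_2$, and the third from
\[
\sB^U(x)-(\omega x-W)=\bigl(\sB^U(x)-\sB^U(x_1)\bigr)+\delta+\omega(x_1-x).
\]

It remains to prove that the laws do not depend on the solution. Consider the products of $N$ copies of $\sA$ and of $\sB$, and the point $(y,\dots,y)$, in the space $H^N$ with the $m$ blocks $H_i^N$. If $(\omega,\gamma,\tau,\sigma)$ solves the original equations, then $(\omega,\gamma,\sqrt N\tau,\sqrt N\sigma)$ solves the new ones. The right hand side of~\eqref{eq:main} does not depend on $N$.

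Let $\pi,\tilde\pi$ be the laws of $P(\tau Z)$ for two solutions, and let $\mathcal W_2$ be the quadratic Wasserstein distance. By~\eqref{eq:main}, the product laws $\pi^{\otimes N}$ and $\tilde\pi^{\otimes N}$ are within bounded distance of the same law. Hence
\[
N\,\mathcal W_2(\pi,\tilde\pi)^2=\mathcal W_2(\pi^{\otimes N},\tilde\pi^{\otimes N})^2
\]
is bounded in $N$, and $\pi=\tilde\pi$. The same argument applies to $Q(\sigma Z)$. \qed

\section{Application to empirical means and empirical risk minimization}
\label{sec:erm}

\subsection{Empirical means of isotropic operators}

Let $\sB_1,\dots,\sB_n$ be monotone $L$-Lipschitz maps on $\bR^d$, let $U_1,\dots,U_n$ be independent Haar matrices, and set
\[
\overline{A_n}:=\frac1n\sum_{k=1}^n\sB_k^{U_k}.
\]
This covers, by conditioning, the empirical means of any $L$-Lipschitz random monotone operator whose law is invariant under orthogonal conjugation. Indeed, rotating each sample independently does not change their joint law.

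\begin{corollary}
\label{cor:mean}
Let $\sA_0$ be maximal monotone over $\bR^d$, let $y\in\bR^d$, and let $\Theta_0:=\|J_{\sA_0}(y)\|+\max_k\|\sB_k(0)\|$. For every $n\ge1$ there are $\bar\omega\in[0,\Lambda]$, $\bar\tau\in[0,C\Theta_0/\sqrt n]$ and a coupling with $\bar Z\sim\mathcal N(0,I/d)$ such that
\[
\bE\,\|J_{\sA_0+\overline{A_n}}(y)-J_{\sA_0+\bar\omega I}(y+\bar\tau\bar Z)\|^2\le C\,\Theta_0^2/d .
\]
The constant $C$ depends only on $L$.
\end{corollary}
\begin{proof}
Take $H=(\bR^d)^n$, $\sB=\sB_1\times\dots\times\sB_n$ and the point $(y,\dots,y)$. Let $\sA$ have the graph
\[
\Bigl\{\bigl((x,\dots,x),(v^1,\dots,v^n)\bigr):\ \tfrac1n\textstyle\sum_kv^k\in\sA_0(x)\Bigr\}.
\]
This operator is monotone. Every block of $J_{\sA+\omega}(w)$ equals $J_{\sA_0+\bar\omega I}(\frac1n\sum_kw^k)$, where $\bar\omega=\frac1n\sum_k\omega_k$. In particular, $\sA$ is maximal and $\Theta\le\sqrt n\,\Theta_0$. Likewise, every block of $J_{\sA+\sB^U}(y,\dots,y)$ equals $J_{\sA_0+\overline{A_n}}(y)$.

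The formula for $J_{\sA+\omega}$ and the product form of $\sB$ show that~\eqref{eq:block} holds with $\lambda_{kj}=c(1+L)^c(1/n+\mathbf 1_{k=j})$. Thus $\ell$, and with it the constant obtained in Section~\ref{sec:proof}, does not depend on $n$. Divide the resulting bound by $n$, and write $\frac1n\sum_k\tau_kZ^k=\bar\tau\bar Z$ with $\bar\tau=|\tau|/n$. The bound on $\bar\tau$ comes from Lemma~\ref{lem:exist}.
\end{proof}

The slopes $\omega_k/n$ and the variances $\tau_k^2/n^2$ of the summands add up, as $R$-transforms do for matrices. The noise vanishes as $n\to\infty$, in agreement with~\cite{Salim}. In high dimension, it is already approximately Gaussian for $n=1$.

\subsection{Empirical risk minimization with an invariant design}

Consider the problem
\begin{equation}
\label{eq:erm}
\min_{x\in\bR^p}\ \Phi(Xx)+R(x).
\end{equation}
Here $\Phi:\bR^n\to\bR$ is convex with a $1$-Lipschitz gradient, and $R$ is proper, lower semicontinuous and $1$-strongly convex. Other constants reduce to these by rescaling. Neither function has to be separable, and $R$ may encode constraints.

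This includes linear regression with observations $b=Xx_\star+\varepsilon$, a loss $\Phi_0(b-Xx)$ and a penalty $R_0$. Conditionally on a noise $\varepsilon$ independent of $X$, the estimation error solves~\eqref{eq:erm} with $\Phi=\Phi_0(\varepsilon-\cdot)$ and $R=R_0(x_\star+\cdot)$.

We assume that $X=U_2^\top\Sigma U_1$, where $\Sigma$ is an $n\times p$ matrix, possibly random, independent of the Haar matrices $U_1,U_2$. Let $\hat x$ be the solution of~\eqref{eq:erm}, and let $\hat v=\nabla\Phi(X\hat x)$. As in~\cite[Section 5.2]{Salim}, we split the primal--dual operator into a subdifferential and a skew map:
\[
\sA=(\partial R-I)\times(\partial\Phi^*-I),\qquad\sB_\Sigma(x,v)=(\Sigma^\top v,-\Sigma x).
\]
The optimality conditions then read $(\hat x,\hat v)=J_{\sA+\sB_\Sigma^U}(0)$. Here $m=2$, $d=\min(n,p)$ and $\Theta^2=\|\argmin R\|^2+\|\nabla\Phi(0)\|^2$.

\begin{corollary}
\label{cor:erm}
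Let $\Sigma_0$ be a deterministic $n\times p$ matrix, and let $(\omega,\gamma,\tau,\sigma)$ solve the subordination equations for $\sA$, $\sB_{\Sigma_0}$ and $y=0$. There is a coupling of $X$ with $Z$ such that
\begin{multline*}
\bE\|\hat x-(\partial R+\omega_1I)^{-1}(\tau_1Z^1)\|^2+\bE\|\hat v-(\partial\Phi^*+\omega_2I)^{-1}(\tau_2Z^2)\|^2\\
\le C\bigl(1+\bE\|\Sigma-\Sigma_0\|_{\mathrm F}^2\bigr)\frac{\Theta^2}d,
\end{multline*}
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm and $C$ depends only on the operator norm of $\Sigma_0$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th} to $z_0:=J_{\sA+\sB^U_{\Sigma_0}}(0)$, and draw $\Sigma$ independently of $(U,Z,Z')$. It remains to compare $(\hat x,\hat v)$ with $z_0$. Since resolvents are $1$-Lipschitz,
\[
\|(\hat x,\hat v)-z_0\|\le\|(\sB_\Sigma-\sB_{\Sigma_0})Uz_0\|.
\]
By~\eqref{eq:main}, $Uz_0$ is the sum of $Q(\sigma Z')$ and of a vector with mean square norm at most $C\Theta^2/d$. Here $Q$ is linear, so $Q(\sigma Z')$ is centered with covariance at most $(C\Theta^2/d)I$. The second moment matrix of $Uz_0$ is therefore at most $(C\Theta^2/d)I$. We conclude by independence, since $\|\sB_\Sigma-\sB_{\Sigma_0}\|_{\mathrm F}^2=2\|\Sigma-\Sigma_0\|_{\mathrm F}^2$.
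\end{proof}

In this example $G$ is explicit:
\begin{align*}
G^1(w)&=(I+\gamma_1\gamma_2\Sigma_0^\top\Sigma_0)^{-1}\bigl((\omega_1I-\gamma_2\Sigma_0^\top\Sigma_0)w^1-s_1\Sigma_0^\top w^2\bigr),\\
G^2(w)&=(I+\gamma_1\gamma_2\Sigma_0\Sigma_0^\top)^{-1}\bigl((\omega_2I-\gamma_1\Sigma_0\Sigma_0^\top)w^2+s_2\Sigma_0w^1\bigr).
\end{align*}
The design thus enters the subordination equations only through the singular values of $\Sigma_0$.

Finally, suppose that $X$ has independent $\mathcal N(0,1/n)$ entries. Let $\Sigma$ be the diagonal matrix of its ordered singular values, and take $\Sigma_0=\bE\Sigma$, whose norm is at most $1+\sqrt{p/n}$. Each singular value has variance at most $1/n$ by the Poincar\'e inequality, so $\bE\|\Sigma-\Sigma_0\|_{\mathrm F}^2\le1$. Corollary~\ref{cor:erm} is then a nonlinear counterpart of the Marchenko--Pastur law, with error $C\Theta^2/d$. If $n$, $p$ and $\Theta^2$ are comparable, the law of the whole vector $\hat x$ stays within a bounded Wasserstein distance of the law of $(\partial R+\omega_1I)^{-1}(\tau_1Z^1)$.

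\section{Conclusion}
\label{sec:ccl}

Seen through a resolvent, a randomly rotated Lipschitz monotone operator is described by a slope and a noise level, up to an error of optimal order. Our theorem treats one input $y$ at a time. A natural next step is the joint law of the resolvent at several inputs. Another is to find weaker symmetries than orthogonal invariance under which the same description holds with the same rate.

\end{document}
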